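# WHAT THE COVARIANCE MISSES: THE THIRD CUMULANT IDENTIFIES LINEARLY DECODABLE REPRESENTATIONS AND THEIR DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The covariance of a noisy representation does not determine its latent dimension, and spectral readouts fail most visibly when the eigenvalues follow a power law. We show that a standard kernel model of such spectra is identified by one further moment. Call a bounded law on a Hilbert space *linearly decodable* if every Fourier feature agrees on its support with an affine function whose norm is polynomial in the frequency. Sobolev feature maps, including those of deep infinite-width ReLU networks, produce such laws. Among centred decodable laws with polynomial lower bounds on ball masses and five eigenvalues bounded below, the third cumulant determines the whole law, with Hölder stability. The support can therefore be estimated at a polynomial rate, from one observation per point, under any unknown independent noise with zero third cumulant and six moments. For decodable manifolds with uniformly bi-Hölder charts, the dimension also survives a signal-dependent noise scale and any fixed number of arbitrarily corrupted directions. It is recovered exactly from $O(\sigma^6)$ samples at noise level $\sigma$, and this order cannot be improved in general, even for known Gaussian noise. Decodability is an assumption, the constants depend on the latent class, and we do not give an efficient algorithm.

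## 1 INTRODUCTION

An estimate of the intrinsic dimension of a neural representation is meant to describe a latent structure, but it is computed from data that also carry noise. Anonymous (2027) show how badly covariance spectra confuse the two. Any covariance is compatible with every latent dimension up to its rank (their Theorem 5.5). On a gapless power-law spectrum, a split-point rule reports where the eigenvalues cross the noise edge (their Proposition 6.1). They retreat to detecting structure against a model of the noise, and leave open what higher moments can identify (their Remark H.5).

This paper asks whether the dimension of a representation with such a spectrum can be measured when the noise is large, anisotropic, heavy-tailed and unknown. Deconvolution theory is discouraging. Over the usual finite-dimensional classes, manifold estimation has logarithmic rates even for known Gaussian noise (Genovese et al., 2012).

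Our starting point is the way kernel models produce power laws. Their spectrum has no gap because the representation contains a direction for every harmonic of the latent manifold. Every smooth function of the latent variable can then be read by a linear probe. In particular, the product of two probes is again a probe. This algebraic structure is rigid, and it is visible in the third cumulant, to which independent symmetric noise contributes nothing.

**The third cumulant determines the law.** Within the decodable class of Definition 3.1, close third cumulants force close covariances, characteristic functions and supports, at Hölder rates (Theorem 3.2). The main difficulty is that the latent covariance is unknown, since the noise can add any covariance to it. The proof reconstructs it from the third cumulant alone.

**The dimension survives rogue directions.** Massive activations need not be symmetric or independent of the signal. If they occupy a bounded number of directions, they can hide the law of a decodable manifold but not its dimension. The same holds when the scale of the noise depends on the signal (Theorem 3.3 and Proposition 4.1). No bound on reach or curvature is used.

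**The cost is the sixth power of the noise level.** For a fixed class of decodable manifolds, $O(\sigma^6)$ samples give the exact dimension (Theorem 4.2). Some pairs of decodable manifolds with identical covariance require this many samples under known Gaussian noise (Theorem 4.3).

### 1.1 Contributions

The first contribution is a stable uniqueness theorem for third-order tensor decompositions with a continuum of components and unknown second moments (§3.2). The second is the invariance of dimension under perturbations of the tensor that vanish on a subspace of finite codimension (§3.3). The third is the resulting sample complexity, including a bias bound for finite width (§4). Section 5 verifies the hypotheses for Sobolev feature maps and shows that spectral decay alone cannot replace them. Appendix A lists the limits of these claims, and Appendices B–D contain the proofs.

## 2 Related work

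Local PCA recovers dimension when the noise is small at the scale of the window (Little et al., 2017; Lim et al., 2021). Choi (2026) treats isotropic Gaussian noise of unknown variance using repeated observations. Without repetitions, Delaigle & Hall (2016) use the phase of the characteristic function to remove unknown symmetric noise in one dimension; our use of an odd cumulant is in that spirit. Gassiat et al. (2022) and Capitao-Miniconi et al. (2023) allow unknown noise with two independent coordinate blocks, and the latter obtain nearly minimax logarithmic rates for the support. We need no independence between coordinates and obtain polynomial rates, on a different signal class.

Third-order tensors identify latent variables with finitely many values (Kruskal, 1977; Anandkumar et al., 2014), with stability bounds that depend on the number of values (Bhaskara et al., 2014). Hu & Schennach (2008) identify continuous latent variables from several conditionally independent measurements. To our knowledge, no earlier result recovers a continuous latent law from the third cumulant of a single measurement with unknown noise covariance.

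Two classical ideas enter our proofs. One is to locate the components of a tensor through the quadrics it annihilates and the relations among them (see Oeding & Ottaviani, 2013). The other is Gelfand's identification of points with multiplicative functionals, studied in approximate form by Johnson (1986). The $\sigma^6$ lower bound uses the moment-matching argument of Bandeira et al. (2020); see Balanov et al. (2026) for related weak-signal models. Kernel feature maps as models of data manifolds appear in Whiteley et al. (2022), and power-law spectra of neural codes in Stringer et al. (2019).

## 3 Identification theory

### 3.1 The latent model

Let $H$ be a separable, infinite-dimensional real Hilbert space, with $\mathbb R^D$ regarded as a subspace. We identify $a\in H$ with the *probe* $a(x)=\langle a,x\rangle$, and write $ab$ for the pointwise product of probes. A law $\mu$ has covariance $\Sigma_\mu$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, characteristic function $\varphi_\mu$, and third cumulant
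$$T_\mu(a,b,c)=\mathbb E\big[a(X-\mathbb EX)\,b(X-\mathbb EX)\,c(X-\mathbb EX)\big],\qquad X\sim\mu .$$
We also write $T_X$ for $T_\mu$. The norm $\|T\|$ is the supremum of $|T(a,b,c)|$ over unit vectors.

**Definition 3.1 (Decodable laws).** Fix $B\ge1$, $k\ge0$ and $m\ge1$. The class $\mathcal D=\mathcal D(B,k,m)$ consists of the mean-zero laws $\mu$, with support $S$ in the closed unit ball, that satisfy:

(i) *Linear decodability.* For every $t\in H$ there is $w_t$ in the complexification of $H$, with $|w_t|\le B(1+|t|)^k$, such that $e^{i\langle t,x\rangle}-w_t(x)$ is constant on $S$.

(ii) *Ball masses.* $\mu(\bar B(x,s))\ge s^m/B$ for all $x\in S$ and $0<s\le1$.

(iii) *Nondegeneracy.* $\lambda_5\ge1/B$.

For $d\ge1$, the subclass $\mathcal D_d$ also requires:

(iv) *Charts.* $S$ is a union of at most $B$ cells $\gamma([0,1]^d)$, each satisfying
$$B^{-1}|u-v|_\infty^{B}\le|\gamma(u)-\gamma(v)|\le B|u-v|_\infty^{1/B}.$$

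By (ii), $S$ is compact with Hausdorff dimension at most $m$. Under (iv) its topological dimension is $d$, so $d\le m$. Boundaries, several components and non-differentiable embeddings are allowed. Condition (i) is the substantive hypothesis.

Unless stated otherwise, $C$ denotes a constant depending only on $(B,k,m)$.

### 3.2 The third cumulant determines the law

**Theorem 3.2 (Hölder stability).** *Let $\mu,\nu\in\mathcal D$ have supports $S,S'$, and put $\varepsilon=\|T_\mu-T_\nu\|$. Then*
$$\|\Sigma_\mu-\Sigma_\nu\|\le C\varepsilon^{1/(m+2)},\qquad |\varphi_\mu(t)-\varphi_\nu(t)|\le C\varepsilon^{1/(m+2)}(1+|t|)^{k+1}$$
*for every $t\in H$, and the Hausdorff distance satisfies*
$$d_{\mathrm H}(S,S')\le C\varepsilon^{\alpha},\qquad \alpha=\frac{2}{(m+2)(m+4)(k+5)} .$$
*In particular, $T_\mu=T_\nu$ implies $\mu=\nu$.*

The third cumulant reveals which quadratic forms are constant on the support. A determinant identity shows that enough of those vanishing on $S$ also vanish on $S'$. Each point of $S'$ then obeys the multiplication table of $S$ up to a scale factor, and a positivity argument forces that factor to be one. The multiplication table determines the Fourier features.

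### 3.3 The dimension survives rogue directions

For an integer $r\ge0$, let $\|T\|_r$ be the infimum of $\|T|_{V\times V\times V}\|$ over closed subspaces $V$ of codimension at most $r$. This quantity ignores $r$ unknown directions, and
$$\|T+T'\|_{r+r'}\le\|T\|_r+\|T'\|_{r'}. \tag{1}$$

**Theorem 3.3 (Separation of dimensions).** *For every $r\ge0$ there is $c_r>0$, depending only on $(B,k,m,r)$, such that*
$$\|T_\mu-T_\nu\|_r\ge c_r\qquad\text{whenever }\mu\in\mathcal D_d,\ \nu\in\mathcal D_{d'},\ d\ne d'.$$

For $r\ge1$ the law itself is not determined, since rescaling one coordinate of $X$ leaves $T_X$ unchanged on a hyperplane. The constant $c_r$ comes from a compactness argument and is not explicit.

## 4 Bias, variance and sample complexity

The bias of a third-cumulant readout is the discrepancy between $T_Y$, the cumulant of the observations, and $T_X$. For the following channels it does not grow with the noise level.

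**Proposition 4.1 (Bias).** *Let $X\sim\mu\in\mathcal D$. Let $\xi$ be independent of $X$, with finite third moment, mean zero and $T_\xi=0$.*

*(a) If $Y=X+\xi$, then $T_Y=T_X$.*

*(b) Let $Y=X+s(X)\xi+\zeta$, where $s$ is bounded and measurable. Suppose $\zeta$ has finite third moment and takes values in a subspace of dimension $r-1$. Then $\|T_Y-T_X\|_r=0$, however $\zeta$ depends on $(X,\xi)$.*

*(c) Replace the summand $X$ by its projection onto its leading $D$ principal directions. Then $\|T_Y-T_X\|$ in (a), and $\|T_Y-T_X\|_r$ in (b), are at most $3\lambda_{D+1}^{1/2}\le3D^{-1/2}$.*

Every symmetric noise law with a third moment has $T_\xi=0$, whatever its covariance and the dependence among its coordinates.

**Theorem 4.2 (Recovery under unknown noise).** *Let $Y_1,\dots,Y_n$ be i.i.d. with $\mathbb E|Y-\mathbb EY|^6\le\sigma^6$, where $\sigma\ge1$, and let $0<\delta<\frac12$. There are estimators $\hat\mu\in\mathcal D$ and $\hat d$, using only the sample and $(B,k,m,r,\delta)$, for which the following hold with probability at least $1-\delta$.*

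*(i) For every $\mu\in\mathcal D$, the bounds of Theorem 3.2 hold for $(\mu,\hat\mu)$ with*
$$\varepsilon\le2\|T_Y-T_\mu\|+C\sigma^3\sqrt{\log(1/\delta)/n}.$$

*(ii) If $\mu\in\mathcal D_d$, $\|T_Y-T_\mu\|_r\le c_{2r}/4$ and $n\ge Cc_{2r}^{-2}\sigma^6\log(1/\delta)$, then $\hat d=d$.*

Under channel (a), the centred support is therefore estimated at rate $(\sigma^6/n)^{\alpha/2}$. The noise covariance is also identified, as $\Sigma_Y-\Sigma_\mu$. This is what an anisotropy-matched null needs, and it requires no structure-free held-out data.

Under channel (b), with six moments, the dimension is recovered exactly. This remains true at every finite width $D\ge(12/c_{2r})^2$, a threshold that does not depend on $\sigma$.

**Theorem 4.3 (The sixth power is necessary).** *Fix distinct $d,d'\ge1$ and $\theta>2$. There are parameters $(B,k,m)$, a constant $c>0$, and laws $\mu\in\mathcal D_d$, $\nu\in\mathcal D_{d'}$ with the same covariance, of spectrum $\Lambda j^{-\theta}$, for which the following holds. For every $\sigma\ge2$ there is a Gaussian noise law such that both observed laws satisfy $\mathbb E|Y|^6\le\sigma^6$, and every test between them with both errors at most $\delta<\frac14$ requires*
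$$n\ge c\,\sigma^6\log\frac1{4\delta}.$$

On classes containing such a pair, ignorance of the noise thus changes the sample complexity by at most a constant factor, at fixed $\delta$ and $r$.

## 5 Power-law spectra and decodability

**Proposition 5.1 (Sobolev feature maps are decodable).** *Let $\Omega$ be a closed smooth $p$-manifold. Suppose the functions $b+\langle a,\Phi(\cdot)\rangle$, for $b\in\mathbb R$ and $a\in H$, are exactly the Sobolev space $H^s(\Omega)$, with $s>p/2$. Let $Z$ have a density bounded below on a compact $C^1$ submanifold of $\Omega$ of dimension $d\ge1$, possibly with boundary. Then $\Phi(Z)$, centred and rescaled, has its law in $\mathcal D_d$ for some $(B,k,m)$.*

The hypothesis is unchanged by a bounded invertible linear distortion of $\Phi$. Here are two examples.

**Every summable power law, on every closed manifold.** Let $\Omega$ be connected and Riemannian, with orthonormal nonconstant Laplace eigenfunctions $f_j$. For $\theta>1$ put
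$$\Phi(z)=\big(\sqrt{\Lambda j^{-\theta}}\,f_j(z)\big)_{j\ge1}. \tag{2}$$
Weyl's law gives the hypothesis with $s=\theta p/2$. Under the uniform law the covariance is $\operatorname{diag}(\Lambda j^{-\theta})$, whatever $\Omega$ is. Even among decodable laws, then, the noiseless covariance does not determine the dimension.

**Infinite-width ReLU networks.** On the sphere $\mathbb S^p$, the random-feature kernel of a ReLU network with at least two hidden layers has eigenvalues of order $\ell^{-p-3}$ on harmonics of degree $\ell$ (Bietti & Bach, 2021). Its feature map satisfies the hypothesis with $s=(p+3)/2$.

**Remark 5.2 (Spectral decay alone is not enough).** Let $X$ be given by (2). Let $X'$ be an independent circle, embedded in an orthogonal subspace as in (2) but using only the odd harmonics. Then $X'$ is symmetric, and $X+X'$ lies on a manifold of one more dimension, with eigenvalues still of order $j^{-\theta}$. The identity $X+(X'+\xi)=(X+X')+\xi$ gives two explanations of the same data with zero-skew noise. Decodability therefore cannot be replaced by a decay condition, and cannot be verified from the observations in this noise model.

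## 6 Conclusion

In the Sobolev kernel model, the feature that defeats a spectral readout also identifies the representation. Having a direction for every harmonic removes the spectral gap, and it makes the probes an algebra that the third cumulant records. Under the hypotheses of Definition 3.1, this gives the latent support at a polynomial rate and the dimension from $O(\sigma^6)$ samples, without a model of the noise covariance. An efficient algorithm, the optimal Hölder exponent, and the extent to which trained transformers are close to decodable remain open.

## A Summary of claims and their limits

| Claim | Hypotheses | Not claimed |
|---|---|---|
| The third cumulant stably determines the law | Both laws in $\mathcal D$ | Uniqueness against non-decodable laws |
| Polynomial rate for the support | $\mathcal D$; channel (a); six moments | An optimal exponent; consistency at fixed finite width |
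| Exact dimension from $O(\sigma^6)$ samples | $\mathcal D_d$; channel (a) or (b); six moments; sufficient width | Explicit constants; polynomial dependence on $d$; efficiency |
| $\Omega(\sigma^6)$ samples are needed | The pairs of Theorem 4.3 | The same bound for every pair |

Nothing here contradicts the certification bounds of Anonymous (2027). We replace most of the noise model by a hypothesis on the representation.

## B Proof of Theorem 3.2

### B.1 The algebra of probes

Fix $\mu\in\mathcal D$, with support $S$ and covariance form $\Sigma$. Let $H_S$ be the closed span of $S$, let $\Pi$ project onto it, and let $\mathcal A$ be the space of continuous real affine functions restricted to $S$. Since $\mu$ is centred, each $f\in\mathcal A$ is *uniquely* of the form $\mathbb E_\mu f+l$ with $l\in H_S$.

A *quadric* is a finite sum $q=\sum a_ib_i$, and its *size* is $\sum|a_i||b_i|$. Call $u$ *$\Sigma$-normalised* if $\Sigma(u,u)=1$ and $|u|\le\sqrt B$. By (iii), any four homogeneous linear constraints have a $\Sigma$-normalised solution, in the span of the top five eigenvectors.

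**Lemma B.1.**

*(a) If $a_1,\dots,a_p\in H$ and $\chi\in C_c^\infty(\mathbb R^p)$ is real, then $\chi(a_1,\dots,a_p)\in\mathcal A$.*

*(b) There is a symmetric bilinear map $*:H\times H\to H_S$, with $|a*b|\le C|a||b|$, such that*
$$ab=a*b+\Sigma(a,b)\quad\text{on }S. \tag{3}$$

*(c) For each $c\in H$, some quadric $R_c$ of size at most $C|c|$ equals $c$ on $S$. Some quadric $q_1$ of size at most $C$ equals $1$ on $S$.*

*Proof.* Project $w_t$ onto the complexification of $H_S$. Then $e^{i\langle t,x\rangle}=\varphi_\mu(t)+w_t(x)$ on $S$. The map $t\mapsto w_t$ is locally bounded and continuous when tested against points of $S$, so it is weakly continuous.

For (a), write $\chi$ as a Fourier integral and integrate this identity. The integral converges weakly because $|w_t|$ grows polynomially.

For (b), fix $\chi$ with $\chi(y)=y^2$ on $[-1,1]$. For unit $a$, this represents $a^2$ on $S$ by an affine function whose linear part has norm at most $C$. Now polarise. Uniqueness gives bilinearity, and taking means identifies the constant.

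For (c), take $\Sigma$-normalised $u$ with $\Sigma(u,c)=0$, and put $R_c=u\,(u*c)-(u*u)\,c$. Take $\Sigma$-normalised $u,v$ with $\Sigma(u,v)=0$, and put
$$q_1=(u*u)(v*v)-(u*v)^2+u^2+v^2.$$
Both identities follow from (3). ∎

### B.2 Comparing two laws

Primes refer to $\nu$. Put $\eta=\varepsilon^{1/(m+2)}$. We may assume that $\eta$ is below a small constant, since otherwise the theorem is trivial. In Steps 1–4, all vectors have norm at most $C$, all quadrics have size at most $C$, and errors are uniform on $S'$.

**Step 1: constant quadrics stay nearly constant.** We first note that
$$\mathbb E_\nu l^2=O(\varepsilon)\quad\Longrightarrow\quad l=O(\eta)\text{ on }S'. \tag{4}$$
Indeed, if $|l(x)|=h$ at $x\in S'$, then $|l|\ge h/2$ on a ball of radius $h/C$ about $x$, and (ii) gives $h^{m+2}\le C\varepsilon$.

Let $q$ be a quadric that is constant on $S$. By (3) for $\nu$, we have $q=\mathbb E_\nu q+l$ on $S'$ with $|l|\le C$. Since $ql$ is a homogeneous cubic,
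$$\mathbb E_\nu l^2=\mathbb E_\nu[ql]=\mathbb E_\mu[ql]+O(\varepsilon)=O(\varepsilon).$$
Therefore
$$q\text{ constant on }S\quad\Longrightarrow\quad q=\mathbb E_\nu q+O(\eta)\text{ on }S'. \tag{5}$$

If $c\perp H_S$, then $\mathbb E_\nu c^2=\mathbb E_\nu[cR'_c]=O(\varepsilon)$, because $c$ vanishes on $S$. Also $1=q_1'(x)\le C|x|^2$ on $S'$. With (4), this gives
$$|x-\Pi x|=O(\eta),\qquad|\Pi x|\ge1/C\qquad(x\in S'). \tag{6}$$

**Step 2: certain determinants nearly vanish.** For fixed $b$, define the quadric
$$\Delta(a,c,e)=\det\begin{pmatrix}a*b&c*b&e*b\\ a&c&e\\ \Sigma(a,b)&\Sigma(c,b)&\Sigma(e,b)\end{pmatrix}.$$
By (3) its rows are linearly dependent at each point of $S$, so it vanishes there. By (5), it equals a constant $\kappa(a,c,e)$ on $S'$, up to $O(\eta)$.

Expanding a $4\times4$ determinant in which the middle row is repeated gives, on all of $H$,
$$u\,\Delta(a,c,e)-a\,\Delta(u,c,e)+c\,\Delta(u,a,e)-e\,\Delta(u,a,c)=0.$$
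Choose $u$ to be $\Sigma'$-normalised and $\Sigma'$-orthogonal to $a,c,e$. Multiplying by $u$ and integrating against $\nu$ gives $\kappa(a,c,e)=O(\eta)$. Hence
$$\Delta(a,c,e)=O(\eta)\quad\text{on }S'. \tag{7}$$

**Step 3: the product rule holds up to scale.** Fix $x\in S'$. Put
$$P(a,b)=(a*b)(x),\qquad N=\{a:a(x)=0\},\qquad e=\Pi x/|\Pi x|^2.$$
Then $e\in H_S$, $e(x)=1$ and $|e|\le C$. For $a,c\in N$ and any $b$, equation (7) reads
$$P(a,b)\Sigma(c,b)-P(c,b)\Sigma(a,b)=O(\eta).$$
Polarising this quadratic expression in $b$ gives
$$P(a,b)\Sigma(c,c)+P(a,c)\Sigma(c,b)-P(c,b)\Sigma(a,c)-P(c,c)\Sigma(a,b)=O(\eta).$$
If $c\in N$ is $\Sigma$-normalised and $\Sigma$-orthogonal to $a$ and $b$, this becomes
$$P(a,b)=P(c,c)\,\Sigma(a,b)+O(\eta). \tag{8}$$

Fix a $\Sigma$-normalised $c_0\in N$, and set $\rho=\rho(x)=-P(c_0,c_0)$. Given $a\in N$ and $b\in H$, choose $c$ as in (8) and also $\Sigma$-orthogonal to $c_0$. This imposes four constraints. Applying (8) to $(c_0,c_0)$ gives $P(c,c)=-\rho+O(\eta)$. So the symmetric form $P+\rho\Sigma$ is $O(\eta)$ on $N\times H$. Since $a-a(x)e\in N$ for every $a$, it follows that
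$$P(a,b)+\rho\,\Sigma(a,b)=\beta\,a(x)b(x)+O(\eta)\qquad(a,b\in H), \tag{9}$$
where $\beta=P(e,e)+\rho\Sigma(e,e)$. Both $\rho$ and $\beta$ are bounded by $C$.

Next take a $\Sigma$-normalised $u\in N$ with $\Sigma(u,e)=0$. The identity $e=u(u*e)-(u*u)e$ on $S$, together with uniqueness of affine representations, gives
$$e=u*(u*e)-(u*u)*e,\qquad\Sigma(u,u*e)=\Sigma(u*u,e).$$
Evaluate the first equation at $x$ and use (9):
$$1=P(u,u*e)-P(u*u,e)=-\beta P(u,u)+O(\eta)=\beta\rho+O(\eta).$$
Thus $|\rho|\ge1/C$. Multiplying (9) by $\rho$ yields
$$ab=\rho\,(a*b)+\rho^2\,\Sigma(a,b)+O(\eta)\quad\text{on }S'. \tag{10}$$

**Step 4: the scale is one.** On $S$, the quadric $q_1$ has constant part $1$ and linear part $0$, while $R_c$ has constant part $0$ and linear part $\Pi c$. Summing (10) over their terms, and using (5) and (6), gives
$$\rho^2=q_1+O(\eta)=\kappa+O(\eta),\qquad R_c=\rho c+O(\eta)\quad\text{on }S', \tag{11}$$
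where $\kappa=\mathbb E_\nu q_1\in[1/C,C]$.

Write $q_1=\sum a_ib_i$ and let $p=\sum R_{a_i}b_i$. This homogeneous cubic equals $1$ on $S$ and $\kappa\rho+O(\eta)$ on $S'$. Redefine $\rho=p/\kappa$. This preserves (10) and (11) and makes $\rho$ a $C$-Lipschitz function. Its mean $\bar\rho=\mathbb E_\nu\rho$ satisfies
$$\kappa\bar\rho=\mathbb E_\nu p=1+O(\varepsilon), \tag{12}$$
so $\bar\rho\ge1/C$.

Applying (3) for $\nu$ twice, we have $\rho=\bar\rho+l$ on $S'$ for a vector $l$ with $|l|\le C$. Now compare the cubic $R_l\,l$ under the two laws:
$$0\le\mathbb E_\mu l^2=\mathbb E_\mu[R_l\,l]=\mathbb E_\nu[\rho\,l^2]+O(\eta).$$
Since $\rho^2=\kappa+O(\eta)$,
$$\mathbb E_\nu[\rho\,l^2]=\mathbb E_\nu[\rho(\rho-\bar\rho)^2]=\bar\rho^3-\kappa\bar\rho+O(\eta)=-\bar\rho\operatorname{Var}_\nu\rho+O(\eta).$$
Hence $\operatorname{Var}_\nu\rho=O(\eta)$, and so $\kappa=\bar\rho^2+O(\eta)$. By (12), both $\bar\rho$ and $\kappa$ equal $1+O(\eta)$.

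At each point of $S'$ we now have $\rho=\pm1+O(\eta)$. A negative value would persist on a ball of radius $1/C$, which by (ii) contradicts the variance bound for small $\eta$. So $\rho=1+O(\eta)$, and
$$ab=a*b+\Sigma(a,b)+O(\eta|a||b|)\quad\text{on }S',\text{ for all }a,b\in H. \tag{13}$$
Integrating against $\nu$ proves the covariance bound.

**Step 5: characteristic functions.** Fix a unit vector $c$, and extend $*$ and $\Sigma$ complex-bilinearly. For $s\ge0$ define affine functions on $H$ by
$$F_s=\varphi_\mu(sc)+w_{sc},\qquad G_s=\varphi_\mu(sc)\,\Pi c+c*w_{sc}+\Sigma(c,w_{sc}).$$
On $S$ we have $F_s=e^{isc}$ and $G_s=cF_s$, so $F_s=1+i\int_0^sG_v\,dv$ there. The linear parts of both sides lie in the complexification of $H_S$. By uniqueness, the identity holds on all of $H$.

For $x\in S'$, equations (6) and (13) therefore give
$$\partial_sF_s(x)=ic(x)F_s(x)+O\big(\eta(1+s)^k\big),\qquad F_0(x)=1.$$
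Multiply by $e^{-isc(x)}$ and integrate to obtain $|F_s(x)-e^{isc(x)}|\le C\eta(1+s)^{k+1}$. Since $\nu$ is centred, $\mathbb E_\nu F_s=\varphi_\mu(sc)$. This proves the second bound.

**Step 6: supports.** Let $x'\in S'$ be at distance $\ell\in(0,2]$ from $S$. By (ii), $S$ has an $\ell/2$-net of at most $C\ell^{-m}$ points. Let $W$ be the span of this net and $x'$, and let $g$ be standard Gaussian on $W$. For $0<h\le1$ put
$$f(x)=\mathbb E\,e^{i\langle g,x-x'\rangle/h}=\exp\big(-|\Pi_W(x-x')|^2/2h^2\big).$$
On $S$ we have $|\Pi_W(x-x')|\ge\ell/2$, so $\mathbb E_\mu f\le e^{-\ell^2/8h^2}$. By (ii), $\mathbb E_\nu f\ge e^{-1/2}h^m/B$.

Take $h=h_0\ell^2$, with $h_0$ a sufficiently small constant. Then $e^{-\ell^2/8h^2}=e^{-1/(8h_0h)}\le h^m/4B$. By Step 5,
$$\frac{h^m}{3B}\le\mathbb E_\nu f-\mathbb E_\mu f\le C\eta\,\mathbb E(1+|g|/h)^{k+1}\le C\eta\,\ell^{-(m+4)(k+1)/2}.$$
Thus $\ell^{(m+4)(k+5)/2}\le C\eta$. Exchanging $\mu$ and $\nu$ completes the proof. ∎

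## C Proof of Theorem 3.3

**Lemma C.1.** *Let $\mu\in\mathcal D_d$ and $\nu\in\mathcal D_{d'}$. If $T_\mu=T_\nu$ on a closed subspace $V$ of finite codimension, then $d=d'$.*

*Proof.* Call a subspace of $H$ *large* if it has finite codimension. By Lemma B.1(a), affine functions interpolate arbitrary values on finite subsets of $S$, so the points of $S$ are affinely independent. The same holds for $S'$. Consequently:

(∗) A finite-dimensional subspace contains only finitely many points of $S\cup S'$. Equivalently, only finitely many of these points annihilate a given large subspace.

By (iv), every nonempty open subset of $S$ or $S'$ contains a cell, and is therefore uncountable.

Let $F'=\{f\in\mathcal A':\mathbb E_\nu[fc]=0\text{ for all }c\in V\}$. This space is finite-dimensional, because it meets $V|_{S'}$ only in $0$ and $V|_{S'}$ has finite codimension in $\mathcal A'$. Since the cumulants agree on $V$, any quadric built from $V$ that vanishes on $S$ restricts on $S'$ to an element of $F'$. Define $F\subset\mathcal A$ symmetrically.

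**Step 1: a probe $a\in V$ that vanishes on $S'$ vanishes on $S$.** The map $c\mapsto(ac)|_S$ sends $V$ into $F$, so its kernel is large. By (∗), $a$ vanishes at all but finitely many points of $S$. By continuity it vanishes on $S$.

**Step 2: points of $S'$ act multiplicatively on $\mathcal A$.** For $f\in\mathcal A$ put
$$\mathcal R_f=\{(e,\tilde e)\in V\times V:\tilde e=fe\text{ on }S\}.$$
Its projection $E_f$ onto the first coordinate is large. For $x\in S'$, define a bilinear form on $\mathcal R_f$ by
$$\omega_x\big((e_1,\tilde e_1),(e_2,\tilde e_2)\big)=\tilde e_1(x)e_2(x)-e_1(x)\tilde e_2(x).$$
As a function of $x$, the right side is a quadric vanishing on $S$, so it lies in $F'$. The forms $\omega_x$ therefore span a finite-dimensional space. Let $\omega_{x_1},\dots,\omega_{x_j}$ span it.

Consider the pairs in $\mathcal R_f$ whose two entries vanish at every $x_i$. They lie in the kernel of every $\omega_x$, and their first coordinates form a large subspace. By (∗), for all but finitely many $x$ one such pair has $e_1(x)\ne0$. Setting $\psi_x(f)=\tilde e_1(x)/e_1(x)$, we obtain a unique number satisfying
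$$\tilde e(x)=\psi_x(f)\,e(x)\qquad\text{for all }(e,\tilde e)\in\mathcal R_f. \tag{14}$$

Given $f,g\in\mathcal A$, choose $e\in E_f\cap E_g\cap E_{fg}$ with $e(x)\ne0$. Then (14) gives
$$\psi_x(f+g)=\psi_x(f)+\psi_x(g),\qquad\psi_x(fg)=\psi_x(f)\psi_x(g).$$
Also, $\psi_x$ sends a constant function to its value. Each of these identities holds for all but finitely many $x$.

**Step 3: on an open set, $\psi_x$ is a nonzero multiple of $x$.** Choose $b\in V$ that is not identically zero on $S$. By (∗), there is $(e_0,\tilde e_0)\in\mathcal R_b$ with $\tilde e_0=be_0$ not identically zero on $S$. By Step 1, $\tilde e_0$ is not identically zero on $S'$.

Since also $(b,\tilde e_0)\in\mathcal R_{e_0}$, equation (14) gives, off a finite set,
$$\tilde e_0(x)=\psi_x(b)e_0(x)=\psi_x(e_0)b(x).$$
So $U=\{x\in S':\tilde e_0(x)e_0(x)b(x)\ne0\}$ is open and nonempty. On $U$ the function $\rho=\tilde e_0/(e_0b)$ is continuous and nonzero, and $\psi_x(b)=\rho(x)b(x)$ off a finite set.

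Fix $a\in V$, and let $e$ range over a countable dense subset of $E_a\cap E_b$. Off a countable set of $x$, the same reasoning gives
$$\psi_x(a)e(x)=\psi_x(e)a(x),\qquad\psi_x(b)e(x)=\psi_x(e)b(x),$$
and some such $e$ has $e(x)\ne0$. Hence $\psi_x(a)b(x)=\psi_x(b)a(x)$, that is,
$$\psi_x(a)=\rho(x)a(x)\qquad\text{for all but countably many }x\in U. \tag{15}$$

**Step 4: a map into the projected support.** Let $\pi$ project onto $V$, and set $\Psi(x)=\rho(x)\pi x$ on $U$. We claim that $\Psi(U)\subset\pi S$.

Let $a_1,a_2,\dots$ be an orthonormal basis of $V$, and put $A_p=(a_1,\dots,a_p):H\to\mathbb R^p$. Suppose a closed ball with rational centre $y$ and rational radius $s$ misses $A_p(S)$. By Lemma B.1(a), $g=(|A_p-y|^2-s^2)^{1/2}$ belongs to $\mathcal A$. Step 2 and (15) give
$$|\rho(x)A_p(x)-y|^2-s^2=\psi_x(g)^2\ge0$$
off a countable set.

There are countably many such balls. Thus, off one countable set, $A_p(\Psi(x))\in A_p(S)$ for every $p$. Compactness of $S$ gives $\Psi(x)\in\pi S$ for these $x$. They are dense in $U$, so continuity proves the claim.

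**Step 5: dimensions.** Each fibre $\Psi^{-1}(y)$ lies in $V^\perp+\mathbb Ry$, so it is finite by (∗). A continuous map on a compact metric space with finite fibres cannot lower topological dimension (Hurewicz & Wallman, 1941, Chapter VI). Restricting $\Psi$ to a $d'$-cell in $U$ gives $\dim\pi S\ge d'$.

The fibres of $\pi|_S$ are finite. Only finitely many contain two points, because differences chosen within distinct fibres are linearly independent vectors of $V^\perp$. So $\pi S$ is a countable union of compact sets, each homeomorphic to a subset of $S$. The countable closed sum theorem (ibid., Chapter III) gives $\dim\pi S\le d$. Hence $d'\le d$, and symmetry gives equality. ∎

*Proof of Theorem 3.3.* Suppose no $c_r$ exists. Since dimensions are at most $m$, there are fixed $d\ne d'$, laws $\mu_j\in\mathcal D_d$ and $\nu_j\in\mathcal D_{d'}$, and orthonormal vectors $v_{j1},\dots,v_{jr}$, such that $T_{\mu_j}-T_{\nu_j}$ has norm tending to zero on the orthogonal complement of these vectors.

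Let $K_j$ be the union of the two supports and the $v_{ji}$. By (ii), its covering numbers are bounded uniformly in $j$. Apply Gram–Schmidt to successive $2^{-l}$-nets of $K_j$. After a linear isometry of its span, each $K_j$ lies in the compact set
$$\{x\in\ell^2:|x|\le1,\ \operatorname{dist}(x,\mathbb R^{n_l})\le2^{-l}\text{ for all }l\},$$
where the integers $n_l$ do not depend on $j$.

Pass to a subsequence along which the laws converge weakly, the $v_{ji}$ converge in norm, and the charts converge uniformly (Arzelà–Ascoli). By (ii), the support of each limit law is the union of its limit cells. Conditions (ii)–(iv) pass to the limit. So does (i), by taking a weak limit of the bounded vectors $w_t$ for each fixed $t$.

The limit laws lie in $\mathcal D_d$ and $\mathcal D_{d'}$, and their third cumulants agree on a subspace of codimension $r$. This contradicts Lemma C.1. ∎

## D Proofs for Sections 4 and 5

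*Proof of Proposition 4.1.* Part (a) is additivity of cumulants.

For (b), take $a,b,c$ orthogonal to the subspace containing $\zeta$. On expanding $T_Y(a,b,c)$, the terms with one or three factors of $\xi$ vanish. With $v=\mathbb E[s(X)^2X]$, this leaves
$$(T_Y-T_X)(a,b,c)=a(v)\Sigma_\xi(b,c)+b(v)\Sigma_\xi(a,c)+c(v)\Sigma_\xi(a,b).$$
This is zero when $a,b,c$ are also orthogonal to $v$.

For (c), let $X_D$ be the projection. The same calculations compare $T_Y$ with $T_{X_D}$. For unit $a$ we have $\mathbb E|a(X-X_D)|\le\lambda_{D+1}^{1/2}$, while $|a(X)|$ and $|a(X_D)|$ are at most $1$. Replacing one factor at a time gives $\|T_X-T_{X_D}\|\le3\lambda_{D+1}^{1/2}$. Finally, $\lambda_{D+1}\le1/D$ because the trace is at most $1$. ∎

*Proof of Theorem 4.2.* Split the sample into triples and form $U=2Y_1-Y_2-Y_3$ from each. Then $\mathbb EU=0$ and $\mathbb EU^{\otimes3}=6T_Y$. In Hilbert–Schmidt norm, $\mathbb E\|U^{\otimes3}\|^2\le(4\sigma)^6$.

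Given $N\ge C\log(1/\delta)$ i.i.d. Hilbert-space vectors of total variance at most $v^2$, the geometric median-of-means estimator has error at most $Cv\sqrt{\log(1/\delta)/N}$ with probability $1-\delta$, without knowledge of $v$ (Minsker, 2015). This yields $\hat T$ with
$$\|\hat T-T_Y\|\le C\sigma^3\sqrt{\log(1/\delta)/n}. \tag{16}$$
For smaller samples, $\hat T=0$ already satisfies (16).

For (i), let $\hat\mu$ minimise $\|\hat T-T_\nu\|$ to within $1/n$, over a countable subfamily of $\mathcal D$ whose cumulants are dense among those of $\mathcal D$. Then $\|T_{\hat\mu}-T_\mu\|\le2\|\hat T-T_\mu\|+1/n$, and (16) gives the claim.

For (ii), let $\hat d$ minimise $\inf_{\nu\in\mathcal D_j}\|\hat T-T_\nu\|_r$ over $1\le j\le m$. The hypotheses and (16) give $\|\hat T-T_\mu\|_r<c_{2r}/2$. By (1) and Theorem 3.3, the infimum for each $j\ne d$ exceeds $c_{2r}/2$. ∎

*Proof of Proposition 5.1.* By the closed graph theorem, $(b,a)\mapsto b+\langle a,\Phi\rangle$ is bounded into $H^s(\Omega)$. By the open mapping theorem, it has a bounded right inverse. Constants in this proof depend on $\Phi$ and the law of $Z$.

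Moser's estimate (Taylor, 2011, Chapter 13) states that, for an integer $N>s$ and smooth $F$ with $F(0)=0$,
$$\|F(f)\|_{H^s}\le C\|F'\|_{C^N}(1+\|f\|_\infty)^N\|f\|_{H^s}.$$
Apply it to $F(y)=e^{iy}-1$ and $f=\langle t,\Phi\rangle$. This gives (i) with $k=N+1$.

Sobolev embedding gives $|\Phi(z)-\Phi(z')|\le C\operatorname{dist}(z,z')^h$ for some $h\in(0,1)$. The coordinates of a smooth Euclidean embedding of $\Omega$ are affine functions of $\Phi$, so also $|\Phi(z)-\Phi(z')|\ge\operatorname{dist}(z,z')/C$. These bounds give (iv), and (ii) with $m=d/h$.

By (i), the infinite support is affinely independent. The covariance therefore has infinite rank, and (iii) holds after enlarging $B$. ∎

*Proof of Theorem 4.3.* Use (2) with the uniform law on flat tori of dimensions $d$ and $d'$, with the same small $\Lambda$. By Proposition 5.1, the laws lie in $\mathcal D_d$ and $\mathcal D_{d'}$ for common parameters. Constants below depend on $(d,d',\theta)$.

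Let the noise be $\tau G$, where $G\sim\mathcal N(0,\operatorname{diag}(j^{-\theta/2}))$ and $\tau=\sigma/(2\|G\|_{L^6})$. The covariance of $G$ is trace class because $\theta>2$, and the required moment bound holds.

Dividing coordinate $j$ by $\tau j^{-\theta/4}$ turns the observations into $U_i/\tau+W$, for $i=0,1$, with $W$ a white Gaussian sequence. The vectors $U_0,U_1$ have the form (2) with exponent $\theta/2>1$. They are therefore bounded and centred, with equal covariances.

Relative to the law of $W$, the two densities are
$$p_i(W)=\mathbb E_{U_i}\exp\big(\langle U_i,W\rangle/\tau-|U_i|^2/2\tau^2\big).$$
Jensen's inequality gives $p_i\ge1/C$. For an independent copy $U_j'$ of $U_j$,
$$\mathbb E_W[p_ip_j]=\mathbb E\exp\big(\langle U_i,U_j'\rangle/\tau^2\big).$$
Expand the exponential in $\mathbb E_W(p_0-p_1)^2$. The terms of degrees zero, one and two cancel, leaving $O(\tau^{-6})$. The $\chi^2$-divergence, and hence the Kullback–Leibler divergence, is at most $C\sigma^{-6}$.

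By the Bretagnolle–Huber inequality, the two errors of any test on $n$ samples sum to at least $\frac12\exp(-Cn\sigma^{-6})$. Requiring this to be at most $2\delta$ gives the bound. ∎
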